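# Many periodic equilibria in two sided ergodic singular control mean-field games with strong interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player steers a driftless Brownian motion with an increasing and a decreasing control. The player minimizes an ergodic cost that depends on the state $x$ and on the population mean $y$. For the cost $|x-\gamma y|$, $\gamma\ne1$, there is exactly one equilibrium with constant reflecting barriers. We prove that for every sufficiently large $|\gamma|$, with either sign of $\gamma$, there are also at least $(1-o(1))\log|\gamma|/(2\pi)$ equilibria with periodic barriers. As $|\gamma|\to\infty$, the ratios of their consecutive periods tend to $e^{8\pi/5}$, and their costs tend to $\sqrt2$ times the cost of the constant equilibrium. The multiplicative cost $\max(-\lambda x,x)(1+|y|^\beta)$, $\lambda\neq1$, also has exactly one constant equilibrium. For this cost we obtain any prescribed number of periodic equilibria, when the sum of the unit control costs lies in a suitable interval and $\beta$ is large.

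## 1 Introduction

Mean-field games, introduced by Huang et al. (2006) and Lasry and Lions (2007), describe a large population through one representative player who responds to an aggregate. When interventions carry proportional costs the controls are singular, and long-run optimal policies typically reflect the state at fixed levels. Finding a stationary equilibrium is then a finite dimensional fixed point problem. Existence and uniqueness are known in many such models; see Cao and Guo (2022), Cao et al. (2023) and Ferrari et al. (2026).

Christensen, Mordecki and Oliú (2023), cited below as CMO, study a game with two sided control in which the aggregate, called *the market*, is an expectation of the controlled process. They characterize the equilibria given by two constant barriers, called *equilibrium points*, and give conditions for their uniqueness. Their definition of equilibrium allows a time dependent market, but they leave aside equilibria of other types. This suggests a question. When the equilibrium point is unique, how many other equilibria can there be, and must they have approximately the same cost?

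We show that their number is unbounded and that their cost can be substantially larger. The underlying process is a driftless Brownian motion. The equilibria we construct, called *cycles*, reflect it between two periodic barriers.

Our first result concerns the "follow the market" cost of CMO with a reaction coefficient, $c(x,y)=|x-\gamma y|$. The equilibrium point is unique for $\gamma\neq1$. For all large $|\gamma|$, Theorem 4.1 gives at least
$$\frac{\log|\gamma|-4\log\log|\gamma|}{2\pi}-1$$
cycles and determines their asymptotic shape, period and cost. They are far from the equilibrium point: the target $\gamma y$ sweeps almost the whole band, and both the width of the band and the cost are larger by a factor tending to $\sqrt2$. The theorem includes $\gamma<0$, where players want to move against the market.

Our second result, Theorem 4.2, concerns the multiplicative cost of Section 4.1 of CMO, in the driftless setting of their uniqueness result (Corollary 3.8). If this cost is asymmetric, then for each $n$ there is an interval of control costs on which the game has at least $n$ cycles for all large exponents $\beta$. We do not estimate how large $|\gamma|$ or $\beta$ must be, and we prove no upper bound on the number of cycles.

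Periodic equilibria are known in games with regular controls. Cirant and Nurbekyan (2018) obtain them by local bifurcation when players are attracted to crowds, and Dai Pra et al. (2019) find them in a consensus model. In the other direction, Höfer (2026) shows that in discounted potential games on the torus, all equilibria converge to the stationary one whenever it is unique. For singular controls, Amato et al. (2026) study a finite horizon potential game arising from the quadratic cost $(x-\gamma y)^2$; its equilibrium has a moving boundary and is unique. In contrast with a local bifurcation theorem, Theorem 4.1 holds for all large parameters and gives a growing number of cycles in the same game.

The mechanism is a phase shift. In suitable units, an oscillation of the target reaches a barrier at distance $d$ damped by $e^{-d}$ and shifted in phase by $d$. Strong interaction compensates the damping, and each further turn of the phase gives another cycle. A similar shift causes the oscillations in the thermostat model of Guidotti and Merino (1997). Reducing a feedback equation to its first harmonic is the idea of the describing function method; see Bergen and Franks (1971).

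Section 2 treats the control problem with periodic data. Section 3 gives a condition for equilibrium and computes the response of the market. Section 4 proves the two main theorems, and Section 5 passes to $N$ players. The appendix contains a linear estimate.

## 2 Control problem

### 2.1 Controls and costs

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. The set $\mathcal A$ of admissible controls consists of the pairs $\eta=(U,D)$ of adapted, right continuous, non-decreasing processes with finite expectations and $U_{0^-}=D_{0^-}=0$. The state is
$$X^\eta_t=x+W_t+U_t-D_t .$$
The unit costs of the controls are $q_u,q_d>0$, and we put $Q=q_u+q_d$.

Let $a<b$ be $C^1$ functions with a common period. The *reflecting control* $\eta^{a,b}$ solves the Skorokhod problem in $[a(t),b(t)]$; see Burdzy et al. (2009). After an initial jump to the nearest point of this interval, $U$ and $D$ are continuous and increase only when $X=a$ and $X=b$, respectively. Itô's formula for $(X-(a+b)/2)^2$ shows that they have finite expectations.

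Fix $\lambda>0$ and let $g(x)=\max(-\lambda x,x)$. In this section the player faces a *price* $p>0$ and a *target* $s$, continuous functions of time with a common period, and minimizes
$$\limsup_{T\to\infty}\frac1T\,\mathbf E\Big(\int_0^Tp(t)\,g(X^\eta_t-s(t))\,dt+q_uU_T+q_dD_T\Big).\tag{1}$$
We write $\langle\cdot\rangle$ for the average over one period.

### 2.2 Optimality within $\mathcal A$

We state the free boundary problem in terms of the second space derivative of the value function.

**Definition 2.1.** A *solution* for the data $(p,s)$ is a triple $(a,b,z)$ with the period of the data and the following properties. The barriers are $C^1$ and satisfy $a<s<b$. The function $z(t,x)$ is continuous on $\mathbb R^2$, vanishes outside the band $a(t)<x<b(t)$, and satisfies in the sense of distributions
$$z_t+\tfrac12z_{xx}=p\,\big(\lambda\delta_{a(t)}+\delta_{b(t)}-(1+\lambda)\delta_{s(t)}\big).\tag{2}$$

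Integrating (2) in $x$ shows that $M=\int z\,dx$ does not depend on $t$. We call $M$ the *mass*. The next result is a periodic version of Theorem 2.8 of CMO.

**Theorem 2.2 (Verification).** *If $(a,b,z)$ is a solution of mass $Q$, then $\eta^{a,b}$ minimizes (1) over $\mathcal A$ for every initial state. The minimum is*
$$\Lambda=\lambda\langle p(s-a)\rangle .$$

*Proof.* The function $z$ is periodic, vanishes on the boundary of the band, and satisfies $z_t+\frac12z_{xx}\le0$ inside. The maximum principle gives $z\geq0$. Put
$$u(t,x)=\int_{-\infty}^x(x-\xi)z(t,\xi)\,d\xi-q_ux .$$
Then $-q_u\le u_x\le q_d$, with $u_x=-q_u$ for $x\le a$ and $u_x=q_d$ for $x\ge b$. Integrating (2) twice and using $g(x)=(1+\lambda)x^+-\lambda x$, we get
$$u_t+\tfrac12u_{xx}+p\,g(x-s)=\lambda p(s-a)+p\big(\lambda(a-x)^++(x-b)^+\big).$$
In particular $u\in C^{1,2}$. By Itô's formula, the expectation in (1) is at least
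$$\int_0^T\lambda p(s-a)\,dt+u(0,x)-\mathbf E\,u(T,X^\eta_T),$$
with equality for $\eta^{a,b}$. So this control has cost $\Lambda$.

If $\eta$ has finite cost, then $\int_0^T\mathbf E|X^\eta_t|\,dt=O(T)$, and $\mathbf E|X^\eta_T|$ is bounded along some sequence $T\to\infty$. Since $u$ grows linearly, the cost of $\eta$ is at least $\Lambda$. ∎

**Remark 2.3.** (a) For constant data and $\alpha>0$, a solution is
$$a=s-\alpha,\qquad b=s+\lambda\alpha,\qquad z=2p\,(\lambda\alpha-g(x-s))^+ .$$
Its mass is $\lambda(1+\lambda)p\alpha^2$. When the mass equals $Q$, this is the unique optimal pair of constant barriers (Alvarez, 2018; see Theorems 2.6 and 3.3 of CMO).

(b) Solutions can be rescaled. For constants $\ell,\bar p>0$, replace $p$ by $\bar p\,p(t/\ell^2)$, replace $s,a,b$ by $\ell s(t/\ell^2),\ell a(t/\ell^2),\ell b(t/\ell^2)$, and replace $z$ by $\bar p\,\ell z(t/\ell^2,x/\ell)$. This multiplies $M$ by $\bar p\ell^2$ and $\Lambda$ by $\bar p\ell$.

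### 2.3 Construction of the barriers

By scaling we take the period to be $2\pi$. A fast oscillation then corresponds to a wide band, so we need estimates that are uniform in the width. In this subsection $\lambda\ge1$, and constants depend only on $\lambda$.

Write $\varphi_k=\langle\varphi e^{-ikt}\rangle$. Let $\mathbb A^\nu$ be the Banach algebra of $2\pi$-periodic functions with
$$\|\varphi\|_\nu=\sum_k(1+|k|)^\nu|\varphi_k|<\infty .$$
For $k\ne0$ put $\kappa_k=(1-i\operatorname{sgn}k)\sqrt{|k|}$, so that $\kappa_k^2=-2ik$.

For $\rho\geq2$ let $I=[-\rho,\lambda\rho]$, of length $L=(1+\lambda)\rho$. The two intervals of length one at the ends of $I$ are the *layers*. For real functions of $(t,\xi)$, with Fourier coefficients in $C(I)$ and $C^2(I)$ respectively, define
$$\|f\|_{\mathbb F}=\sum_k(1+|k|)\|f_k\|_\infty,\qquad \|V\|_{\mathbb E}=\sum_k\sum_{j=0}^2(1+|k|)^{2-j/2}\|V_k^{(j)}\|_\infty .$$
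The first norm is submultiplicative. Let $\mathbb F$ consist of the $f$ of finite norm whose mean $f_0$ vanishes between the layers. Let $\mathbb E$ consist of all $V$ of finite norm, and let $\mathbb E_0$ be the subspace where $V_0$ vanishes between the layers. The symbol $\doteq$ denotes equality of functions of $t$ up to an additive constant.

**Lemma 2.4.** *Let $f\in\mathbb F$. Each of the following problems has a unique solution, with norm at most a constant times the sum of the norms of the data, uniformly in $\rho$.*

*(N) Given $n_\pm\in\mathbb A^{3/2}$, find $V\in\mathbb E_0$ with $V_t+\frac12V_{\xi\xi}=f$, $V_\xi(\cdot,-\rho)\doteq n_-$ and $V_\xi(\cdot,\lambda\rho)\doteq n_+$.*

*(D) Given $e_\pm\in\mathbb A^2$, find $V\in\mathbb E$ with $V_t-\frac12V_{\xi\xi}=f$, $V(\cdot,-\rho)=e_-$ and $V(\cdot,\lambda\rho)=e_+$.*

The proof is in the appendix. Consider now $p\in\mathbb A^{3/2}$ and a continuous $s$ with
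$$\langle p\rangle=1,\qquad\langle ps\rangle=0,\qquad-\rho+2\le s\le\lambda\rho-2 .\tag{3}$$
The oscillations that reach the two ends of $I$ have coefficients
$$c_k^+=\frac{1+\lambda}{\kappa_k}\big(p\,e^{-\kappa_k(\lambda\rho-s)}\big)_k,\qquad c_k^-=\frac{1+\lambda}{\kappa_k}\big(p\,e^{-\kappa_k(\rho+s)}\big)_k .\tag{4}$$
Set
$$\mu=\sum_{k\ne0}(|c^+_k|+|c^-_k|)e^{\sqrt{|k|}},\qquad\varepsilon=\mu+\|p-1\|_{3/2}.$$
The quantity $\varepsilon$ can be small even if $s$ sweeps most of $I$.

**Proposition 2.5.** *There is $\varepsilon_0>0$ such that, under (3) and for $\varepsilon\le\varepsilon_0$, there is a solution with $a=-\rho+A$, $b=\lambda\rho+B$ and $\|A\|_2+\|B\|_2=O(\varepsilon)$. It satisfies*
$$M=(1+\lambda)(\lambda\rho^2-\langle ps^2\rangle)+O(\varepsilon),\qquad\Lambda=\lambda\rho+O(\varepsilon),\tag{5}$$
$$A+B=\sum_{k\ne0}\big(c_k^+-c_k^-/\lambda\big)e^{ikt}+O(\varepsilon\mu+\varepsilon e^{-L/2})\quad\text{in }\mathbb A^2.\tag{6}$$
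*The quantities $A,B,M$ depend continuously on $(p,s,\rho)$, with the uniform norm for $s$. If $\lambda=1$, $p=1$ and $s(t+\pi)=-s(t)$, then $a(t+\pi)=-b(t)$.*

*Proof. Step 1: a particular solution.* Define the periodic distribution
$$Z=-2\langle p\,g(x-s)\rangle+Y,\qquad Y=\sum_{k\ne0}\frac{1+\lambda}{\kappa_k}\big(p\,e^{-\kappa_k|x-s|}\big)_k\,e^{ikt}.$$
Comparing Fourier coefficients gives $Z_t+\frac12Z_{xx}=-(1+\lambda)p\,\delta_s$. For $t<t_1$ the same equation is solved by the continuous function
$$(1+\lambda)\int_t^{t_1}p(r)\,\frac{e^{-(x-s(r))^2/(2(r-t))}}{\sqrt{2\pi(r-t)}}\,dr .$$
The difference solves the homogeneous equation and is therefore smooth. Hence $Z$ is continuous.

For $\|A\|_2,\|B\|_2\le1/2$ we have
$$Y(t,b)=\sum_{k\neq0} c_k^+e^{ikt}e^{-\kappa_kB},\qquad Y(t,a)=\sum_{k\neq0} c_k^-e^{ikt}e^{\kappa_kA},$$
and $\|e^{-\kappa_kB}\|_2,\|e^{\kappa_kA}\|_2\le e^{\sqrt{|k|/2}}$. Thus these functions, and also $Y_x(t,a)$ and $Y_x(t,b)$, are $O(\mu)$ in $\mathbb A^2$. They are Lipschitz in $(A,B)$ with constant $O(\mu)$.

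*Step 2: a fixed point.* We look for $z=2\lambda\rho+Z+v$ in the band, where $v_t+\frac12v_{xx}=0$. The extension of $z$ by zero satisfies (2) if
$$z(t,a)=z(t,b)=0,\qquad z_x(t,a)=2\lambda p,\qquad z_x(t,b)=-2p.\tag{7}$$

Let $\psi_-,\psi_+$ be smooth cutoffs of fixed shape, mirror images of each other. Each equals one near the corresponding end of $I$ and vanishes outside that layer. For small $A,B$, the map $x=\xi+\psi_-(\xi)A(t)+\psi_+(\xi)B(t)$ is a diffeomorphism from $I$ onto $[a(t),b(t)]$. For $V(t,\xi)=v(t,x)$,
$$v_t\pm\tfrac12v_{xx}=V_t\pm\tfrac12V_{\xi\xi}-R_\pm(A,B)V,$$
where
$$R_\pm(A,B)V=\frac{x_t}{x_\xi}V_\xi\pm\frac12\Big((1-x_\xi^{-2})V_{\xi\xi}+\frac{x_{\xi\xi}}{x_\xi^3}V_\xi\Big).$$
The coefficients vanish between the layers. By submultiplicativity, $R_\pm(A,B):\mathbb E\to\mathbb F$ is analytic in $(A,B)$ near zero, with bounds independent of $\rho$, and $R_\pm(0,0)=0$. Consider the system
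$$\begin{aligned}&V_t+\tfrac12V_{\xi\xi}=R_+(A,B)V,\\&V_\xi(t,-\rho)\doteq2\lambda p-Y_x(t,a),&&V_\xi(t,\lambda\rho)\doteq-2p-Y_x(t,b),\\&-2\lambda A=V(t,-\rho)+Y(t,a),&&2B=V(t,\lambda\rho)+Y(t,b).\end{aligned}\tag{8}$$

Define a map $\mathcal T$ near zero in $\mathbb E_0\times\mathbb A^2\times\mathbb A^2$ as follows. Evaluate $R_+(A,B)V$ and the terms with $Y$ at the given triple, solve (N) for a new $V$, and read the new $A,B$ from the last line. Then $\mathcal T(0)=O(\varepsilon)$, and $\mathcal T$ has Lipschitz constant $O(r+\mu)$ on a ball of small radius $r$. So it has a unique fixed point $\mathbf x$ in a fixed small ball, and $\mathbf x=O(\varepsilon)$. Uniqueness gives the stated symmetry.

Only the restriction of $V$ to the layers enters $\mathcal T$. After translating the layers to fixed positions, the restricted map depends continuously on $(p,s,\rho)$ at each triple. Indeed, this holds for each Fourier coefficient, and the bounds in Step 1 and the appendix allow summation. Hence the fixed point is continuous in the data.

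*Step 3: the fixed point gives a solution.* By (3), $Z-Y$ equals $-2x$ for $x>\max s$ and $2\lambda x$ for $x<\min s$. So (8) is (7), except for the means of the two conditions on $z_x$.

Let $x_0=\lambda\rho-3/2$. Since $V_0=0$ between the layers, $\langle z_x(\cdot,x_0)\rangle=-2$. Periodicity gives
$$0=\Big\langle\frac d{dt}\int_{x_0}^{b}z\,dx\Big\rangle=-\tfrac12\big\langle z_x(\cdot,b)-z_x(\cdot,x_0)\big\rangle .$$
Thus $\langle z_x(\cdot,b)\rangle=-2=\langle-2p\rangle$. The argument at $a$ is the same.

The function $Y+v$ has mean zero between the layers and is $O(\varepsilon)$ in them. Therefore $M$ is continuous in the data, and
$$M=2\int_I\big(\lambda\rho-\langle p\,g(x-s)\rangle\big)\,dx+O(\varepsilon).$$
Evaluating the integral gives the first formula in (5). The second follows from (3).

*Step 4: the expansion (6).* Consider (8) on the same interval, with $Y=0$ and with the coefficients $2\lambda$ replaced by $2$. Its solution $(V^o,A^o,B^o)$ is $O(\varepsilon)$. By uniqueness it is symmetric about the midpoint of $I$, so $A^o=-B^o$. Between the layers, $V_0^o=0$ and $(V_k^o)''=\kappa_k^2V_k^o$. Hence, within distance $1/2$ of the midpoint, $V^o$ and $V^o_\xi$ are $O(\varepsilon e^{-L/2})$ in the norm of $\mathbb F$.

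Let $\zeta(\xi)$ pass smoothly from $\lambda$ to $1$ in this region, and be constant on each side of it. Then $\mathbf x^o=(\zeta V^o,A^o,B^o)$ solves (8) with $Y=0$, up to an error $O(\varepsilon e^{-L/2})$ in the first equation. By Step 1,
$$\mathcal T(\mathbf x^o)=\mathbf x^o+\mathbf y+O(\varepsilon\mu+\varepsilon e^{-L/2}),$$
where $\mathbf y=O(\mu)$ is the value of $\mathcal T(0)$ with the terms $2\lambda p$ and $-2p$ omitted. Since $\mathcal T$ has Lipschitz constant $O(\varepsilon)$ on a ball containing $\mathbf x$ and $\mathbf x^o$,
$$\mathbf x-\mathbf x^o=\mathbf y+O(\varepsilon\mu+\varepsilon e^{-L/2}).$$

The first component of $\mathbf y$ satisfies
$$V_k''=\kappa_k^2V_k,\qquad V_k'(-\rho)=-\kappa_kc_k^-,\qquad V_k'(\lambda\rho)=\kappa_kc_k^+ .$$
Its end values are $c_k^-$ and $c_k^+$, up to $O(e^{-L}(|c_k^-|+|c_k^+|))$. So the other two components of $\mathbf y$ have coefficients $-c_k^-/\lambda$ and $c_k^+$, with the same error. As $A^o+B^o=0$, this proves (6). ∎

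## 3 Mean-field game problem

### 3.1 Conditions for equilibrium

We consider costs $c(x,y)=h(y)\,g(x-\gamma y)$ with $h$ continuous and positive. For a market path $y(\cdot)$, put
$$J(\eta,y)=\limsup_{T\to\infty}\frac1T\,\mathbf E\Big(\int_0^Tc(X^\eta_t,y(t))\,dt+q_uU_T+q_dD_T\Big).$$

**Definition 3.1.** As in CMO, a control $\eta^*$ is an *equilibrium* if it minimizes $J(\cdot,y)$ over $\mathcal A$ for $y(t)=\mathbf EX^{\eta^*}_t$. A pair of constants $a<b$ is an *equilibrium point* if $\eta^{a,b}$ is an equilibrium.

A periodic pair $a<b$ is a *cycle* if there is a non-constant continuous periodic function $m$ such that, for every initial state, $\eta^{a,b}$ is an equilibrium and $\mathbf EX_t-m(t)\to0$. The *period* of the cycle is the least period of $m$.

The next lemma identifies $m$. Its proof uses the duality between reflection and absorption of Siegmund (1976).

**Lemma 3.2.** *Let $a<b$ be periodic $C^1$ barriers. Let $F$ be periodic and $C^{1,2}$ on the closed band, with*
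$$F_t=\tfrac12F_{xx},\qquad F(t,a)=0,\qquad F(t,b)=1 .$$
*Put $m=b-\int_a^bF\,dx$. Then $\mathbf EX_t-m(t)\to0$ under $\eta^{a,b}$ for every initial state, and*
$$m'=\tfrac12\big(F_x(t,a)-F_x(t,b)\big).\tag{9}$$

*Proof.* Differentiation gives (9). Fix $t$ and $y\in(a(t),b(t))$, and follow $\xi_r=y+W_r-W_t$ backwards from $r=t$. This is a Brownian motion in reversed time. It leaves the band before reaching time zero with probability $1-o(1)$, uniformly in $y$ as $t\to\infty$. By Itô's formula, it leaves through $b$ with probability $F(t,y)+o(1)$.

Suppose it leaves through $b$ at time $r_*$, so that $X_{r_*}\le\xi_{r_*}$. On any subinterval of $(r_*,t]$ where $X>\xi$, the process $U$ is constant and $X-\xi$ cannot increase. Hence $X_t\le y$. Likewise, an exit through $a$ implies $X_t\ge y$. So $\mathbf P(X_t\le y)=F(t,y)+o(1)$ for almost every $y$, and we integrate in $y$. ∎

We call $m$ the *mean* of the barriers. The scaling in Remark 2.3(b) replaces it by $\ell m(t/\ell^2)$.

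**Theorem 3.3.** *Let $(a,b,z)$ be a solution of mass $Q$ for the data $(p,s)$, with non-constant mean $m$. If $p=h(m)$ and $s=\gamma m$, then $(a,b)$ is a cycle with cost $\Lambda$.*

*Proof.* Let $y(t)=\mathbf EX_t$ under $\eta^{a,b}$. By Lemma 3.2,
$$|c(x,y(t))-c(x,m(t))|\le o(1)\,\big(1+c(x,m(t))\big)$$
as $t\to\infty$, uniformly in $x$. Hence $J(\eta,y)=J(\eta,m)$ for all $\eta\in\mathcal A$, and Theorem 2.2 applies. ∎

### 3.2 The response of the market

**Proposition 3.4.** *If $\varepsilon_0$ is small enough, the barriers of Proposition 2.5 have a mean $m\in\mathbb A^{5/2}$, which depends continuously on $(p,s,\rho)$. It satisfies $\langle m\rangle=(\lambda-1)\rho/2+O(\varepsilon)$ and*
$$L\,(m-\langle m\rangle)=\sum_{k\ne0}\frac{c_k^+-c_k^-/\lambda}{\overline{\kappa_k}}\,e^{ikt}+O(\varepsilon\mu+\varepsilon e^{-L/2})\quad\text{in }\mathbb A^{5/2}.\tag{10}$$

*Proof.* Write $F=(x+\rho+G)/L$. In the variable $\xi$ the problem becomes
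$$G_t-\tfrac12G_{\xi\xi}=R_-(A,B)G,\qquad G(t,-\rho)=-A,\qquad G(t,\lambda\rho)=-B .$$
By (D) and a Neumann series, it has a unique solution, and $G=O(\varepsilon)$ in $\mathbb E$. This gives the estimate of $\langle m\rangle$. The solution is analytic in $(A,B)$, with bounds independent of $\rho$. Continuity in $\rho$ follows as in Step 2 above.

By (9), $2Lm'=H(A,B)$, where
$$H(A,B)=G_\xi(\cdot,-\rho)-G_\xi(\cdot,\lambda\rho)\in\mathbb A^{3/2}.$$
If $A=-B$, then $G$ is odd about the midpoint of $I$, so $H(-B,B)=0$. With $S=A+B$, it follows that
$$H(A,B)=DH(0,0)(S,0)+O(\varepsilon\|S\|_2).$$
To compute the derivative, solve $G_k''=\overline{\kappa_k}^2G_k$ with end values $-S_k$ and $0$. For $k\neq0$, the $k$-th coefficient of $DH(0,0)(S,0)$ is then
$$\overline{\kappa_k}\tanh(\overline{\kappa_k}L/2)\,S_k=\overline{\kappa_k}\,(1+O(e^{-L}))\,S_k .$$
Dividing by $2ik=\overline{\kappa_k}^2$ and using (6) gives (10). ∎

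## 4 Examples

### 4.1 "Follow the market" with a reaction coefficient

Let $c(x,y)=|x-\gamma y|$ with $\gamma\ne1$. By Remark 2.3(a), the best constant barriers against a constant market $y$ are $\gamma y\pm\sqrt{Q/2}$, and their mean is $\gamma y$. So the unique equilibrium point is $(-\sqrt{Q/2},\sqrt{Q/2})$, and its cost is $\sqrt{Q/2}$.

**Theorem 4.1.** *For all sufficiently large $|\gamma|$, the game has a cycle for each number $d$ such that*
$$\log\log|\gamma|\le d\le\log|\gamma|-3\log\log|\gamma|,\qquad e^{i(d+\pi/8)}=\operatorname{sgn}\gamma .\tag{11}$$
*As $|\gamma|\to\infty$, uniformly in these $d$ and in $t$:*

*(i) the period is $2\pi/\omega$, where*
$$\omega=\frac{1+o(1)}{Q}\Big(\frac2{\pi^2}\Big)^{1/5}\big(|\gamma|e^{-d}\big)^{4/5};$$

*(ii) $a(t)\to-\sqrt Q$, $\ b(t)\to\sqrt Q$, and $\gamma m(t)-\sqrt Q\cos\omega t\to0$;*

*(iii) the cost tends to $\sqrt Q$.*

*In particular, there are at least $(\log|\gamma|-4\log\log|\gamma|)/(2\pi)-1$ cycles with pairwise different periods.*

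*Proof.* Take $\lambda=1$ and $p=1$. We first solve $s=\gamma m$ with period $2\pi$, and then rescale. All terms $o(1)$ refer to $|\gamma|\to\infty$ and are uniform in $d$ and in the unknowns.

*Step 1: the unknowns.* Let $\mathcal K$ be the set of real functions $w$ with
$$w(t+\pi)=-w(t),\qquad w(0)=1,\qquad w'(0)=0,\qquad\|w-\cos\|_{5/2}\le\tfrac15 .$$
This set is convex, and compact in $C^2$. Its elements satisfy $|w|\le1$, $\ \frac45\le-w''(0)\le\frac65$, and $w(t)\le1-t^2/10$ on $[-\pi,\pi]$.

Put $C_0=2^{1/4}\pi^{-1/2}$. For $(w,\theta,r)\in\mathcal K\times[-1,1]^2$ define
$$\rho=\big(C_0|\gamma|e^{-d}\big)^{2/5}e^r,\qquad s=(\rho-d-\theta)\,w .$$
The target thus comes within distance $d+\theta$ of each end of $I$. By (11), $d\to\infty$ and $\rho$ is at least a constant times $(\log|\gamma|)^{6/5}$. Hence $d/\rho\to0$, and (3) holds.

*Step 2: the response.* By (4), $c_k^-=(-1)^kc_k^+$ and
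$$c_k^+=\frac{2}{\kappa_k}e^{-\kappa_k(d+\theta)}E_k,\qquad E_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-ikt}e^{-\kappa_k(\rho-d-\theta)(1-w(t))}\,dt .$$
The bound on $w$ gives $E_k=O(\rho^{-1/2})$, uniformly in $k$. Therefore $\varepsilon=\mu=O(\rho^{-1/2}e^{-d})$, and Propositions 2.5 and 3.4 apply. The symmetry of the barriers gives $m(t+\pi)=-m(t)$.

In $E_1$ substitute $t=\tau/\sqrt{\rho-d-\theta}$. The integrand is dominated by $e^{-\tau^2/10}$, and compactness of $\mathcal K$ gives
$$E_1=\big(2\pi\kappa_1\rho\,|w''(0)|\big)^{-1/2}(1+o(1)),\qquad\kappa_1^{-1/2}=2^{-1/4}e^{i\pi/8}.$$
In (10), the remainder and the sum over $|k|\ge2$ are both $o(\rho^{-1/2}e^{-d})$. Since $L=2\rho$,
$$m(t)=\frac{C_0\,e^{-d-\theta}}{\rho^{3/2}|w''(0)|^{1/2}}\Big(\cos\big(t+d+\theta+\tfrac\pi8\big)+o(1)\Big)\quad\text{in }\mathbb A^{5/2}.$$
By (11) and the definition of $\rho$, the function $f=\gamma m/(\rho-d-\theta)$ satisfies
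$$f(t)=e^{-\theta-5r/2}\,|w''(0)|^{-1/2}\big(\cos(t+\theta)+o(1)\big)\quad\text{in }\mathbb A^{5/2}.\tag{12}$$

*Step 3: the fixed point.* The equation $s=\gamma m$ reads $w=f$. By (12), $f$ has a unique maximum point $t_*$ in $[-\pi,\pi]$. It depends continuously on the unknowns, and $t_*=-\theta+o(1)$. Define
$$\tilde w=\frac{f(t_*+\cdot)}{f(t_*)},\qquad\tilde\theta=\theta+t_*,\qquad\tilde r=r+\tfrac25\log f(t_*).$$
Then (12) gives
$$\|\tilde w-\cos\|_{5/2}=o(1),\qquad\tilde\theta=o(1),\qquad\tilde r=-\tfrac15\big(2\theta+\log|w''(0)|\big)+o(1).\tag{13}$$
For large $|\gamma|$ this defines a continuous map of $\mathcal K\times[-1,1]^2$ into itself. Schauder's theorem gives a fixed point. There $t_*=0$ and $f(0)=1$, so $w=f$. Moreover, (13) shows that $w\to\cos$, $\theta\to0$ and $r\to0$.

*Step 4: scaling.* By (5),
$$M=2(\rho^2-\langle s^2\rangle)+o(1)=\rho^2(1+o(1)),\qquad\Lambda=\rho+o(1).$$
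Rescale with $\bar p=1$ and $\ell=\sqrt{Q/M}$. The mass becomes $Q$ and the relation $s=\gamma m$ is preserved, so Theorem 3.3 gives a cycle. Its first harmonic is nonzero, so its period is $2\pi\ell^2$. Since $\ell\rho\to\sqrt Q$, statements (i)–(iii) follow.

Consecutive values of $d$ differ by $2\pi$. The ratios of consecutive periods therefore tend to $e^{8\pi/5}$, which gives the last assertion. ∎

### 4.2 Multiplicative cost

Let
$$c(x,y)=\max(-\lambda x,x)\,h(y),\qquad h(y)=1+|y|^\beta,\qquad\lambda\ne1,\quad\beta\ge1 .$$
The best constant barriers against a constant market $y$ are $(-\alpha,\lambda\alpha)$, where $\lambda(1+\lambda)\alpha^2h(y)=Q$. Their mean is $y_0\alpha$, with $y_0=(\lambda-1)/2$. So there is exactly one equilibrium point. Its market $y_*$ has the sign of $y_0$ and solves
$$y_*^2\,h(y_*)=Q/Q_\lambda,\qquad Q_\lambda=\frac{4\lambda(1+\lambda)}{(\lambda-1)^2}.\tag{14}$$

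**Theorem 4.2.** *For each positive $\lambda\neq1$ and each $n\ge1$ there is $\epsilon>0$ such that the game has at least $n$ cycles with different periods whenever*
$$|y_*|^\beta\le\epsilon\qquad\text{and}\qquad\beta|y_*|^\beta\ge1/\epsilon .$$
*In particular, for each fixed $Q\in(Q_\lambda,(1+\epsilon)Q_\lambda)$ this holds for all sufficiently large $\beta$.*

*Proof.* For fixed $Q>Q_\lambda$ and $\beta\to\infty$, (14) gives $|y_*|\to1$ and $|y_*|^\beta\to Q/Q_\lambda-1$. So the second assertion follows from the first.

Reflecting the state and dividing the cost by $\lambda$ replaces $(\lambda,Q)$ by $(1/\lambda,Q/\lambda)$. We may therefore assume $\lambda>1$. Put $\Theta=y_*^\beta$. Terms $o(1)$ refer to the limit $\Theta\to0$, $\beta\Theta\to\infty$.

*Step 1: the unknowns.* Choose $K$ so large that
$$\Big|\frac{(e^w)_1}{\langle e^w\rangle}-1\Big|\le\frac1{20}\qquad\text{for }w=r\cos t+v,\quad r\ge K/2,\quad\|v\|_\infty\le1 .\tag{15}$$
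This is possible because the probability density proportional to $e^w$ concentrates at $t=0$ as $r\to\infty$. Put
$$\Gamma(\rho)=\frac{\beta\Theta\,e^{-\rho}}{\lambda y_0\rho^2}.$$
For large $\beta\Theta$ there are $n$ positive odd multiples $\rho_j$ of $\pi$ with $\Gamma_j=\Gamma(\rho_j)\in[K,Ke^{7n}]$. They tend to infinity and are $O(\log\beta)$. Fix one of them and let $\rho=\rho_j+\theta$, with $|\theta|\le1/4$.

We look for a market of the form $y=y_*(1+\varphi/\beta)$, with time scaled so that the period is $2\pi$. The estimates below are uniform for $\varphi$ in bounded subsets of $\mathbb A^{3/2}$. In this algebra, $h(y)=1+\Theta(e^\varphi+o(1))$.

Apply Propositions 2.5 and 3.4 with $p=h(y)/\langle h(y)\rangle$ and $s=0$. Here $\varepsilon=O(\Theta)$ and $\mu=O(\Theta e^{-\rho})$. Define $\ell$ by $\langle h(y)\rangle\ell^2M=Q$. By scaling and Theorem 3.3, a non-constant solution of $y=\ell m$ gives a cycle.

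*Step 2: the response.* From (5) and (14),
$$\frac{\ell\rho\,y_0}{y_*}=\Big(\frac{h(y_*)}{\langle h(y)\rangle}\Big)^{1/2}\big(1+O(\Theta/\rho^2)\big)=1-\frac\Theta2\big(\langle e^\varphi\rangle-1\big)+o(\Theta).$$
Also $\langle m\rangle=y_0\rho+O(\Theta)$. In (10), everything except the terms with $c^-_{\pm1}$ is $o(\Theta e^{-\rho})$, because $\lambda>1$. Hence, in $\mathbb A^{5/2}$,
$$m-\langle m\rangle=-\frac{\Theta e^{-\rho}}{\lambda\rho}\Big(\operatorname{Re}\big[e^{i\rho}(e^\varphi)_1e^{it}\big]+o(1)\Big).$$

Write $\varphi=\varphi_0+w$ with $\langle w\rangle=0$. Since $1/\beta=o(\Theta)$, the mean and the oscillating part of the equation $y=\ell m$ take the form
$$\langle e^\varphi\rangle=1+e_0,\qquad w=\Gamma_j\operatorname{Re}\big[e^{-\theta+i\theta}(e^\varphi)_1e^{it}\big]+e_1 .\tag{16}$$
Here $e_0\in\mathbb R$ and $e_1\in\mathbb A^{5/2}$ are continuous in $(\varphi,\theta)$, both are $o(1)$, and $\langle e_1\rangle=0$.

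*Step 3: the fixed point.* Take $w=r\cos t+v$ with $v_0=v_{\pm1}=0$. The first equation in (16) allows us to replace $(e^\varphi)_1$ by $(1+e_0)(e^w)_1/\langle e^w\rangle$ in the second. So it is enough to solve
$$\varphi_0=\log\frac{1+e_0}{\langle e^w\rangle},\qquad v=\Pi e_1,\qquad r=\Gamma_je^{-\theta}|\chi|,\qquad\theta=-\arg\chi,$$
where $\Pi$ removes the first harmonic and
$$\chi=(1+e_0)\frac{(e^w)_1}{\langle e^w\rangle}+\frac{2e^{\theta-i\theta}}{\Gamma_j}(e_1)_1 .$$
Consider the closed convex set
$$|\varphi_0|\le2\Gamma_j+2,\qquad\|v\|_{3/2}\le1,\qquad\Gamma_j/2\le r\le2\Gamma_j,\qquad|\theta|\le1/4 .$$
By (15), eventually $|\chi-1|\le1/10$ on this set, and the right hand sides map the set continuously into itself. The map is compact, because $\mathbb A^{5/2}$ embeds compactly in $\mathbb A^{3/2}$. Schauder's theorem gives a solution. Since $r>0$, it yields a cycle of period $2\pi\ell^2$.

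Finally, the identity $\ell\langle m\rangle=y_*(1+\varphi_0/\beta)$ gives
$$\frac{y_*}{y_0\ell}=\rho_j+\theta+o(1).$$
The numbers $\rho_j$ differ by at least $2\pi$, so the $n$ periods are different. ∎

## 5 Approximate Nash equilibria for $N$ players

Consider $N\geq2$ players driven by independent Brownian motions, with controls adapted to the joint filtration. Player $i$ has running cost $|X^i_t-\gamma\bar X^{-i}_t|$, where $\bar X^{-i}$ is the average state of the others. The argument of Theorem 5.2(ii) of CMO applies to cycles as well.

**Corollary 5.1.** *Suppose all players reflect at the barriers of the same cycle from Theorem 4.1. Then no player can lower their ergodic cost by more than $2|\gamma|\max(b-a)/\sqrt{N-1}$ by changing control.*

*Proof.* Independence and Lemma 3.2 give
$$\limsup_{t\to\infty}\mathbf E|\bar X^{-i}_t-m(t)|\le\frac{\max(b-a)}{\sqrt{N-1}} .$$
For any control of player $i$, replacing $\bar X^{-i}$ by $m$ changes the ergodic cost by at most $|\gamma|$ times this bound. Reflection is optimal against $m$, and the claim follows. ∎

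## Appendix: proof of Lemma 2.4

For $k\neq0$, the coefficient $V_k$ solves $V_k''-\kappa^2V_k=\pm2f_k$, with $\kappa=\kappa_k$ in (N) and $\kappa=\overline{\kappa_k}$ in (D). We have $\operatorname{Re}\kappa=\sqrt{|k|}$ and $L\ge4$. By the method of images, the Neumann and Dirichlet Green functions on $I$ satisfy
$$|k|^{1/2}|\mathcal G(\xi,\xi')|+|\partial_\xi\mathcal G(\xi,\xi')|\le Ce^{-\sqrt{|k|}\,|\xi-\xi'|}.$$
The boundary data are matched by combinations of $e^{-\kappa(\xi+\rho)}$ and $e^{-\kappa(\lambda\rho-\xi)}$. The corresponding $2\times2$ systems are uniformly invertible, since $|e^{-\kappa L}|\le e^{-4}$. Therefore
$$|k|\,\|V_k\|_\infty+|k|^{1/2}\|V_k'\|_\infty+\|V_k''\|_\infty\le C\big(\|f_k\|_\infty+b_k\big),$$
where $b_k=|k|^{1/2}(|(n_-)_k|+|(n_+)_k|)$ in (N) and $b_k=|k|(|(e_-)_k|+|(e_+)_k|)$ in (D).

For $k=0$, take $V_0=0$ between the layers and integrate $V_0''=\pm2f_0$ outwards. The layers have length one, so $\|V_0\|_{C^2}\le C\|f_0\|_\infty$. This is the unique solution in (N), where no boundary condition is imposed on the mean. In (D) we add the affine function that corrects the two end values. Multiplying the estimates by $1+|k|$ and summing over $k$ completes the proof. ∎
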